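# Spurious Local Minima in Hierarchical Contrastive Learning: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical contrastive learning assigns each latent factor to the set of modalities that share it. With fixed encoders, its objective is a symmetric low-rank factorization with prescribed zero blocks. Without the zeros, this objective has no spurious local minima. We ask which hierarchies preserve that property, and we answer for every number of modalities, every family of sharing structures and every choice of ranks. The property holds for all full-rank loadings exactly when each connected component of the hierarchy is either a chain of nested structures, or a single general factor above disjoint groups. In these cases every second-order critical point recovers all loading blocks, with a perturbation bound that does not depend on the ambient dimension. Every other hierarchy has spurious local minima for an open set of correctly specified models, and they persist as the sample size grows. In particular, the two-modality shared-private model is free of them if and only if its shared rank is one.

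## 1 Introduction

Multimodal data often contain factors that are visible in some modalities and absent from others. A useful representation should recover these factors and attribute each to the right modalities. Lock et al. (2013) separated joint from individual variation, and Gaynanova and Li (2019) added partially shared components. Li, Yu and Zhou (2026) brought this structure to representation learning through Hierarchical Contrastive Learning (HCL). They proved that the decomposition is identifiable, and gave recovery guarantees for gradient descent from a structure-aware spectral initialization. It is natural to ask for which hierarchies such an initialization can be dispensed with.

For fixed encoders, the HCL loss is a squared distance between $VV^\top$ and a covariance matrix. When $V$ is unconstrained, all second-order critical points of this distance are global minimizers (Baldi and Hornik, 1989; Ge et al., 2017; Li et al., 2019). The usual proofs move $V$ towards a suitably rotated copy of the truth. In HCL, that direction generally violates the zero pattern.

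A related literature studies constrained factorizations. Shi et al. (2024) analyze algorithms that separate shared from source-specific components, and Zhang (2025) shows that nonnegativity can create spurious minima. The closest work is that of Le et al. (2023), who consider $\|A-XY^\top\|_{\rm F}^2$ with prescribed supports for $X$ and $Y$. They give conditions on the supports that exclude spurious valleys, and a separate condition under which some target $A$ has one. Their problem has two independent factors and an arbitrary target. In HCL the factors are tied and the target is generated by the hierarchy itself. To our knowledge, no necessary and sufficient condition is available in this setting, even for the shared-private model.

This paper makes three contributions. First, we prove that two kinds of hierarchy have no spurious second-order critical points. They are block versions of two classical patterns in factor analysis, the echelon pattern (Anderson and Rubin, 1956) and the bifactor pattern (Holzinger and Swineford, 1937). Second, we prove that there are no others, apart from disjoint unions. Every remaining hierarchy contains one of three small obstructions and inherits its spurious minima. Third, we transfer both conclusions to the empirical loss.

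Section 2 describes the setting and Section 3 states the results. Section 4 examines an explicit spurious minimum, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Setting

**Notation.** Write $[M]=\{1,\dots,M\}$ and abbreviate $\{1,2\}$ to $12$. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$. For a matrix $A$, $\operatorname{col}(A)$ is its column space, $A[I]$ consists of the rows in $I$, and $A[I,J]$ is a submatrix.

### 2.1 Hierarchical Decomposition Model

A *hierarchy* is a family $S$ of nonempty subsets of $[M]$, called structures, together with ranks $r_s\ge1$. Put $r=\sum_sr_s$ and $k_m=\sum_{s\ni m}r_s$. Modality $m$ has dimension $d_m\ge k_m$, and $d=\sum_md_m$. As in the theory of Li, Yu and Zhou (2026), the link functions are known and have been inverted, so that
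$$
x^{(m)}=\sum_{s\ni m}W_s^{(m)}z_s+\epsilon^{(m)} .
$$
The latent vector $z$ has mean zero and identity covariance. The noise is independent of $z$, with mean zero and covariance $\sigma_\epsilon^2I_d$.

Let $\mathcal V$ be the space of $d\times r$ matrices whose blocks satisfy $V_s^{(m)}=0$ for $m\notin s$. We write $V_s$ for the columns of structure $s$, and call $s$ the *support* of these columns. The true loading matrix $W$ lies in $\mathcal V$. We use the identifiability condition of the source paper.

**Assumption 1.** For each $m$, the matrix $W^{(m)}_{\rm act}=[W_s^{(m)}]_{s\ni m}$ has full column rank.

We call such $W$ *admissible*. Let $\mathcal O$ be the group of block-diagonal orthogonal matrices with blocks of sizes $r_s$, and put
$$
\operatorname{dist}(V,W)=\min_{O\in\mathcal O}\|VO-W\|_{\rm F}.
$$

### 2.2 Hierarchical Contrastive Loss

By Proposition 1 of Li, Yu and Zhou (2026), the HCL loss with $\lambda=1$ equals, up to a constant,
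$$
F_Z(V)=\tfrac14\|VV^\top-Z\|_{\rm F}^2,\qquad V\in\mathcal V .
$$
Here $Z$ is the sample covariance, which they replace by a denoised version $\tilde S_n$. The population target is $\Sigma=WW^\top$, and we write $F=F_\Sigma$. All derivatives are taken within $\mathcal V$, so gradient descent updates only the free blocks.

A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite. A *trap* is a nonempty compact set on which $F$ equals a constant $F_0>0$, and such that $F>F_0$ on the rest of some neighborhood. Since $F(W)=0$, every point of a trap is a spurious local minimum.

### 2.3 Chains and Bifactor Hierarchies

Join two structures when they intersect. The connected components of this graph are the *components* of the hierarchy.

- A component is a **chain** if its structures are totally ordered by inclusion. The ranks are arbitrary.
- A component is **bifactor** if one structure $s_0$ contains all the others, $r_{s_0}=1$, and the others are pairwise disjoint. Their ranks are arbitrary.

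## 3 Theoretical Analysis

### 3.1 Classification of the Population Landscape

**Theorem 1.** Fix a hierarchy and dimensions $d_m\ge k_m$.

1. Suppose that every component is a chain or is bifactor. Then, for every admissible $W$, every second-order critical point $V$ of $F$ satisfies $\operatorname{dist}(V,W)=0$.
2. Otherwise, $F$ has a trap for every $W$ in a nonempty open set of admissible loading matrices.

The following table lists some cases of Theorem 1.

| Structures | Free of spurious minima for all admissible $W$ |
|---|---|
| $123,\,12,\,1$ | for all ranks |
| shared-private: $[M],\,1,\dots,M$ with $M\ge2$ | exactly when $r_{[M]}=1$ |
| $123,\,12,\,3$ | exactly when $r_{123}=1$ |
| $123,\,12,\,2,\,3$ | for no ranks |
| all seven structures on three modalities | for no ranks |

One might expect the dividing line to be whether the structures form a tree under inclusion. Theorem 1 shows that this is necessary but not sufficient. Part 2 rests on three obstructions, written here as lists of column supports:
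$$
\text{(A)}\ \ 12,\,13;\qquad \text{(B)}\ \ 12,\,12,\,1,\,2;\qquad \text{(C)}\ \ 123,\,12,\,2,\,3 .
$$
In (A) and (B), a minor of $VV^\top$ has the wrong sign and cannot pass through zero without a large increase in the loss. In (C), the global column is captured by one modality, whose private column is left nearly empty. This resembles a Heywood case in factor analysis (Heywood, 1931).

### 3.2 Loading Recovery from Sample Covariances

**Theorem 2.**

1. Let the hierarchy be as in Theorem 1(1), and let $\kappa\ge1$. There are $c,C>0$, depending only on the hierarchy and $\kappa$, with the following property. Suppose that all singular values of all $W_{\rm act}^{(m)}$ lie in $[\sigma,\kappa\sigma]$ for some $\sigma>0$, and that $Z$ is symmetric with $\|Z-\Sigma\|\le c\sigma^2$. Then every second-order critical point $V$ of $F_Z$ satisfies
$$
\operatorname{dist}(V,W)\le C\|Z-\Sigma\|/\sigma .
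$$
2. Suppose that $F$ has a trap. There are $c>0$ and a nonempty open set $\mathcal U\subset\mathcal V$ such that the following holds for every symmetric $Z$ with $\|Z-\Sigma\|\le c$. The loss $F_Z$ has a local minimum with $\operatorname{dist}(V,W)\ge c$. Moreover, $\operatorname{dist}(V,W)\ge c$ along every continuous path that starts in $\mathcal U$ and does not increase $F_Z$.

Suppose that $d>r$, that the latent and noise coordinates are independent and sub-Gaussian, and that $\sigma_\epsilon\lesssim\sigma$. For $n\ge d+\log n$, covariance concentration (Vershynin, 2018, Section 4.7) and Weyl's inequality give $\|\tilde S_n-\Sigma\|\lesssim\sigma^2\sqrt{(d+\log n)/n}$ with probability $1-O(1/n)$. Once $n\gg d+\log n$, part 1 therefore yields
$$
\operatorname{dist}(V,W)\lesssim\sigma\sqrt{(d+\log n)/n}
$$
at all second-order critical points simultaneously. For a fixed hierarchy and noise of order $\sigma$, this is the block-wise Frobenius rate in Theorem 3 of Li, Yu and Zhou (2026). Their theorem assumes incoherence, the spectral initialization and $n\gg d(d+\log n)$. It also covers the full three-modality hierarchy and gives row-wise bounds, which we do not.

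Part 1 applies to gradient descent from a random start. We have $\langle\nabla F_Z(V),V\rangle\ge\|V\|_{\rm F}^4/r-\|Z\|\|V\|_{\rm F}^2$, so each large open ball is mapped into itself by sufficiently small gradient steps. Take the step below the reciprocal of the Hessian bound on that ball. The iterates then converge, because $F_Z$ is analytic (Absil et al., 2005). For almost every start, the limit is second-order critical (Panageas and Piliouras, 2017). In the situation of part 2, small-step gradient descent fails from an open set of starts, however large the sample.

## 4 An Illustrative Example

A spurious minimum can fit the covariance almost perfectly and still attribute the factors wrongly. Take $S=\{12,13\}$ with both ranks one, and
$$
W=\begin{pmatrix}\rho^2&\rho^2\\ \rho&-\rho\\ 1&0\\ 0&1\end{pmatrix}.
$$
The first two rows form modality 1. The last two are modalities 2 and 3.

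**Proposition 1.** For every $\rho\ge3$ there is a trap $K_\rho$ on which $\|VV^\top-\Sigma\|_{\rm F}\le2\rho^{-3}\|\Sigma\|_{\rm F}$. Choose any $V\in K_\rho$, with column signs such that $V_{31},V_{42}>0$. As $\rho\to\infty$,
$$
V_{31}\to1,\qquad V_{42}\to1,\qquad (V^{(1)})^{-1}W^{(1)}\to\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

In the limit, modalities 2 and 3 report their factors correctly. The least-squares scores of modality 1 return $z_{13}$ in place of $z_{12}$, and conversely. The existence of the trap does not require severe ill-conditioning: at $\rho=3$, the singular values of $W$ are $\sqrt{163}$ and $\sqrt{19}$.

## 5 Discussion

Every hierarchy is identifiable under Assumption 1, but only disjoint unions of chains and bifactor components guarantee that local optimization finds the identified solution. A second shared factor in the shared-private model removes the guarantee, and so do any two overlapping pairwise structures. This gives a reason for structure-aware initialization in the full HCL model.

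The classification concerns all admissible loadings of a given hierarchy. It does not say that every $W$ in an unfavorable hierarchy has a trap, and it does not estimate how often a random start enters one. We have also assumed fixed encoders and correctly specified ranks. It remains open how the classification changes when each modality is first whitened.

# Supplementary Material

## S1 Preliminaries

Write $X=VV^\top$ and $R=X-\Sigma$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal V$. The gradient of $F$ is $\mathcal P(RV)$. Its Hessian is the quadratic form
$$
H(\Delta)=\tfrac12\|V\Delta^\top+\Delta V^\top\|_{\rm F}^2+\langle R\Delta,\Delta\rangle,\qquad\Delta\in\mathcal V .
$$

**Lemma S1.** Let $V$ be second-order critical. If $\Delta\in\mathcal V$ satisfies $V\Delta^\top+\Delta V^\top=0$ and $\langle R\Delta,\Delta\rangle=0$, then $\mathcal P(R\Delta)=0$.

*Proof.* We have $H(\Delta)=0$ and $H\succeq0$. Hence the bilinear form $H(\Delta,\Delta')=\langle R\Delta,\Delta'\rangle$ vanishes for all $\Delta'\in\mathcal V$. ∎

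The next lemma is the classical unconstrained result.

**Lemma S2.** Let $Z$ be symmetric, and let $U$, with $k$ columns, be a second-order critical point of $\|UU^\top-Z\|_{\rm F}^2$ without constraints. Then $UU^\top$ is obtained from a spectral decomposition of $Z$ by keeping the $k$ largest positive eigenvalues, or all positive ones if there are fewer.

*Proof.* Since $ZU=UU^\top U$, the space $\operatorname{col}(U)$ is invariant under $Z$, and $UU^\top=Z$ on it. Let $u\perp\operatorname{col}(U)$ be a unit eigenvector with eigenvalue $\ell$. The direction $uy^\top$ gives $\ell\le\|Uy\|^2$ for every unit $y$. So $\ell$ is at most every retained eigenvalue, and $\ell\le0$ if $\operatorname{rank}U<k$. ∎

**Lemma S3.** Let $W$ be admissible and $WQ\in\mathcal V$. If $Q$ is orthogonal or skew-symmetric, then it is block diagonal.

*Proof.* If $m\in t\setminus s$, the $(m,s)$ block of $WQ$ is zero, and Assumption 1 gives $Q_{ts}=0$. Thus $Q$ is block triangular when the structures are ordered by size. A block-triangular orthogonal or skew-symmetric matrix is block diagonal. ∎

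If $R=0$, then $V=WQ$ for an orthogonal $Q$, and Lemma S3 gives $\operatorname{dist}(V,W)=0$. This is the identifiability statement of Li, Yu and Zhou (2026).

## S2 Proof of Theorem 1(1)

Different components involve disjoint sets of modalities, so $F$ is a sum over components. We may assume that there is one component and that it covers all modalities. Let $V$ be second-order critical. We must show that $R=0$.

### S2.1 Chains

Let the structures be $s_1\subsetneq\dots\subsetneq s_q=[M]$, with column blocks $V_1,\dots,V_q$. The gradient condition says that $RV_j$ vanishes on the rows of $s_j$. In particular, $RV_q=0$.

**Step 1: $RV=0$.** We use downward induction. Let $U=[V_{j+1},\dots,V_q]$ have $k$ columns, and suppose $RU=0$. Let $J$ be the set of rows outside $s_j$. On these rows only the last $k$ columns of $V$ and $W$ can be nonzero. The space $\mathcal E=\operatorname{col}(W[J])$ has dimension $k$.

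If $x$ is supported on $J$ and $W^\top x=0$, then $0=x^\top RU=x^\top UU^\top U$, so $U^\top x=0$. Therefore $\operatorname{col}(U[J])\subset\mathcal E$, and hence $\operatorname{col}(R[J])\subset\mathcal E$.

Suppose that $g=RVy'\ne0$ for some $y'\in\mathbb R^r$ supported on block $j$. Then $g$ is supported on $J$, $g[J]\in\mathcal E$, and $U^\top g=0$. It follows that $U[J]$ has rank less than $k$. So there is $y\ne0$, supported on the blocks after $j$, such that $Vy$ vanishes on $J$. Put
$$
\Delta=V(y'y^\top-yy'^\top).
$$
Both $Vy$ and $Vy'$ are supported on $s_j$, so $\Delta\in\mathcal V$. We have $V\Delta^\top+\Delta V^\top=0$. Since $RVy=0$, we also have $R\Delta=gy^\top$. The matrices $R\Delta$ and $\Delta$ occupy disjoint rows, so Lemma S1 gives $\mathcal P(gy^\top)=0$.

Thus $g$ vanishes on $s_{j+1}$. Write $g[J]=W[J]\zeta$, with $\zeta$ supported on the last $k$ coordinates. Assumption 1, applied to a modality in $s_{j+1}\setminus s_j$, gives $\zeta=0$. This contradicts $g\ne0$, so $RV_j=0$.

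**Step 2: $R=0$.** Let $\Pi$ be the projection onto $\operatorname{col}(V)$. Step 1 gives $\Sigma\Pi=X$, so $\Pi$ commutes with $\Sigma$ and $R=-\Sigma(I-\Pi)\preceq0$. In addition, $\operatorname{col}(R)\subset\operatorname{col}(W)$ and $\operatorname{rank}V+\operatorname{rank}R=r$.

Suppose $R\neq0$. Then $Vy=0$ for some unit $y$. By Assumption 1, no nonzero vector of $\operatorname{col}(W)$ vanishes on $s_1$. So $R$ has a nonzero row $i$ in $s_1$, and $R_{ii}<0$. The direction $e_iy^\top$ lies in $\mathcal V$ and has $H(e_iy^\top)=R_{ii}<0$, a contradiction. ∎

### S2.2 Bifactor components

We may assume that the component is not a chain. Partition the rows into *groups*: one for each structure other than $s_0$, and one for the remaining rows, if there are any. There are at least two groups.

Let $a$ and $w$ be the general columns of $V$ and $W$, that is, the columns with support $s_0$. Let $a_j,w_j\in\mathbb R^d$ be their parts on group $j$. Let $V_j,W_j$ be the remaining columns of group $j$; there are none for the leftover group. By Assumption 1, $[w_j,W_j]$ has full column rank. The gradient condition gives $Ra=0$. Call group $j$ *active* if $a_j\ne0$.

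**Step 1: at least two groups are active.** Suppose that $a$ is supported on group $i$. Vary $[a,V_i]$ on the rows of this group only. Lemma S2 shows that the diagonal block of $R$ on group $i$ is zero.

Apply Lemma S1 to $\Delta=V(ye^\top-ey^\top)$, where $e$ is the coordinate of the general column and $y$ is supported on the columns of $V_i$. The general column of $R\Delta$ is $RVy$, so $RV_i=0$. Thus $R[a,V_i]=0$.

For $j\ne i$, the $(j,i)$ block of $R$ is $-w_jw_i^\top$. Hence $w_i^\top[a,V_i]=0$, and $w_i^\top\Sigma w_i=w_i^\top Xw_i=0$. This is impossible, since $w_i^\top\Sigma w_i\ge\|w_i\|^4$.

**Step 2: an interlacing relation.** For an active group $j$, put
$$
\alpha_j=\|a_j\|^2,\qquad\beta_j=\|a-a_j\|^2,\qquad\gamma=\|a\|^2=\alpha_j+\beta_j,
$$
$$
p_j=\frac{\langle a_j,w\rangle}{\alpha_j},\qquad q_j=\frac{\langle a-a_j,w\rangle}{\beta_j},\qquad\bar p=\frac{\langle a,w\rangle}{\gamma}.
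$$
Here $\bar p$ is a weighted average of all the $p_i$, and $q_j$ is a weighted average of those with $i\ne j$. We claim that
$$
1-p_jq_j=\theta_j(1-\bar pq_j)\quad\text{for some }\theta_j\in[0,1],\qquad\text{with }\theta_j>0\text{ if }\bar pq_j>1. \tag{S1}
$$

Let $t=(a-a_j)/\sqrt{\beta_j}$, and let $\mathcal H$ be spanned by $t$ and the coordinate vectors of group $j$. Let $\widehat V=[a,V_j]$, and let $k$ be its number of columns. Freeze the other columns of $V$, and let those of $\widehat V$ vary in $\mathcal H$. Up to a constant, the loss becomes $\frac14\|\widehat V\widehat V^\top-\widehat\Sigma\|_{\rm F}^2$ on $\mathcal H$, where
$$
\widehat\Sigma=\widehat w\widehat w^\top+W_jW_j^\top+\varepsilon\,tt^\top,\qquad\widehat w=w_j+\sqrt{\beta_j}\,q_jt,
$$
and $\varepsilon=\sum_{i\ne j}(\|W_i^\top t\|^2-\|V_i^\top t\|^2)$. The residual $\widehat R=\widehat V\widehat V^\top-\widehat\Sigma$ is the compression of $R$ to $\mathcal H$.

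The only remaining constraint is $t^\top V_j=0$. It merely fixes a rotation, because $t^\top a\neq0$. Precisely, consider the map $(U,B)\mapsto Ue^B$, with $U$ satisfying the constraint and $B$ skew-symmetric. It preserves the loss and has surjective derivative at $(\widehat V,0)$. By the chain rule, $\widehat V$ is second-order critical without the constraint. (Levin et al., 2025, study such transfers in general.) So Lemma S2 applies.

The matrix $\widehat\Sigma$ is a positive semidefinite matrix of rank $k$ plus $\varepsilon tt^\top$. If $\varepsilon\ge0$, the only nonzero eigenvalue that can be discarded is the $(k+1)$-st, which lies in $[0,\varepsilon]$. If $\varepsilon<0$, all positive eigenvalues are kept, and there is at most one negative eigenvalue, which is at least $\varepsilon$. In both cases
$$
\widehat R=-\ell\,uu^\top,\qquad\|u\|=1,\qquad\ell\text{ between }0\text{ and }\varepsilon. \tag{S2}
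$$
If $\ell\ne0$, then $\widehat\Sigma u=\ell u$ and $u\perp a$, so $\langle u,t\rangle^2\le1-\beta_j/\gamma=\alpha_j/\gamma$. Therefore
$$
-t^\top Rt=\theta_j\,\varepsilon\alpha_j/\gamma,\qquad\theta_j=\frac\ell\varepsilon\cdot\frac{\gamma\langle u,t\rangle^2}{\alpha_j}\in[0,1], \tag{S3}
$$
where we set $\theta_j=0$ if $\varepsilon=0$.

Suppose $\varepsilon<0$. Since $[w_j,W_j]$ has full column rank, there is $x$ supported on group $j$ such that $x+t$ is orthogonal to $\widehat w$ and $W_j$. Then $(x+t)^\top\widehat\Sigma(x+t)=\varepsilon<0$, so $\ell<0$. Also $\langle u,t\rangle\neq0$, because $\widehat\Sigma$ is positive semidefinite on $t^\perp$. Hence $\theta_j>0$.

We now compute $t^\top Rt$ in two ways. From $Ra=0$,
$$
-t^\top Rt=\frac{(a-a_j)^\top Ra_j}{\beta_j}=\alpha_j(1-p_jq_j).
$$
From the formula for $\widehat\Sigma$, we have $t^\top Rt=\beta_j(1-q_j^2)-\varepsilon$. Since $\alpha_jp_j+\beta_jq_j=\gamma\bar p$, these give $\varepsilon=\gamma(1-\bar pq_j)$. Substituting in (S3) proves (S1).

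**Step 3: all $p_j$ are equal.** By (S1), $p_jq_j$ lies between $1$ and $\bar pq_j$. Changing the sign of $a$ if necessary, assume $\bar p\ge0$. Suppose that the largest ratio $p_i$ exceeds the smallest ratio $p_j$. Then
$$
p_j\le q_i<\bar p<q_j\le p_i .
$$
Since $q_j>0$, we have $p_jq_j<\bar pq_j$. So (S1) forces $\bar pq_j>1$, and then $p_jq_j>1$. It follows that $q_i\ge p_j>0$. Hence $p_iq_i\ge q_jp_j>1$ and $p_iq_i>\bar pq_i$, which contradicts (S1) for group $i$.

Thus $p_j=q_j=\bar p$ for every active group.

**Step 4: $\bar p=1$.** Suppose not. Then $\varepsilon=\gamma(1-\bar p^2)\ne0$, and (S1) gives $\theta_j=1$ for every active $j$. Equality in (S3) means that $\ell=\varepsilon$ and that $u$ is proportional to $a_j-\alpha_jt/\sqrt{\beta_j}$. This vector is orthogonal to $\widehat w$, because $p_j=q_j$. So $\widehat\Sigma u=\varepsilon u$ gives $W_jW_j^\top a_j=\varepsilon a_j$, and $a_j\in\operatorname{col}(W_j)$.

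The part of $\widehat Rt$ on group $j$ is $\sqrt{\beta_j}(a_j-\bar pw_j)$. By (S2), it is a multiple of $a_j$. Hence $\bar pw_j\in\operatorname{col}(W_j)$, which forces $\bar p=0$.

Now $\langle a_j,w_j\rangle=0$, and so $w_j^\top Rw_j=0$ by (S2). Also $\widehat\Sigma=w_jw_j^\top+W_jW_j^\top+\gamma tt^\top$, and its smallest nonzero eigenvalue is $\ell=\gamma$. Therefore the Gram matrix of $[w_j,W_j]$ is at least $\gamma I$, and $\|w_j\|^2\ge\gamma$.

Take two active groups $i$ and $j$. Let $\Delta$ have general column $w_i+w_j$ and all other columns zero. Then
$$
H(\Delta)=\gamma(\|w_i\|^2+\|w_j\|^2)-2\|w_i\|^2\|w_j\|^2\le0 .
$$
Since $H\succeq0$, the direction $\Delta$ lies in the kernel of $H$. Let $\Delta'$ have the block $a_iw_i^\top V_i$ in the position of $V_i$ and zeros elsewhere. Then
$$
H(\Delta,\Delta')=\alpha_i\|V_i^\top w_i\|^2=\alpha_i\,w_i^\top\Sigma w_i>0,
$$
a contradiction.

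**Step 5: conclusion.** Since $\bar p=1$, we have $\varepsilon=0$ and $\widehat R=0$ for every active group $j$. So the diagonal block of $R$ on that group vanishes, and $a_j=w_j$. On an inactive group $j$, the vector $Ra$ would equal $-\gamma w_j\ne0$. Hence all groups are active, $a=w$, and $R=0$. ∎

## S3 Proofs of Proposition 1 and Theorem 1(2)

Until the last step, we allow targets $WW^\top$ with $W\in\mathcal V$ not admissible. We use the following observation repeatedly. If the minimizers of the coercive function $F$ over a closed set all lie in its interior, and the minimum is positive, then they form a trap.

Call $V$ *anchored* if, for every nonempty set $s$ of modalities, the columns whose support strictly contains $s$ remain linearly independent when the rows of $s$ are deleted. This property is open. It is invariant under nonzero row scalings and under $\mathcal O$. It holds whenever all $V_{\rm act}^{(m)}$ have full column rank, because each such column is then seen by a modality outside $s$. A trap is anchored if all its points are.

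### S3.1 Obstruction (A) and Proposition 1

Take $W$ from Section 4, and let
$$
\chi(V)=\det X[12,34]=V_{31}V_{42}\det V^{(1)} .
$$
Then $\chi<0$ at every zero of $F$. If $V_{31}=0$ or $V_{42}=0$, the entry $R_{13}$ or $R_{14}$ gives $F\ge\rho^4/2$. If $V^{(1)}$ is singular, then $F\ge\rho^4$, because $\Sigma[12,12]=\operatorname{diag}(2\rho^4,2\rho^2)$.

Negating the second row of $W$ gives a point with $\chi>0$ and $F=4\rho^2<\rho^4/2$. So the minimizers of $F$ on $\{\chi\ge0\}$ have $\chi>0$, and they form an anchored trap $K_\rho$. On it, $\|R\|_{\rm F}\le4\rho$, while $\|\Sigma\|_{\rm F}\ge2\rho^4$.

For the limit, write the first two rows of $V\in K_\rho$ as $\rho^2u$ and $\rho v$, and put $p=V_{31}$, $q=V_{42}$. From $F\le4\rho^2$ we obtain
$$
\|u\|^2\to2,\quad\|v\|^2\to2,\quad\langle u,v\rangle\to0,\quad u_1p\to1,\quad u_2q\to1,
$$
and $(v_1p-1)^2+(v_2q+1)^2\le8$. In particular, all these variables are bounded.

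At any limit point, $p,q>0$, and the sign of $\chi$ gives $v=(-u_2,u_1)$. The last inequality becomes $(1+p/q)^2+(1+q/p)^2\le8$, which forces $p=q$. Hence $p=q=1$, $u=(1,1)$ and $v=(-1,1)$. This proves Proposition 1. ∎

### S3.2 Obstruction (B)

The column supports are $12,12,1,2$. Rows 1–3 form modality 1, and rows 4–6 form modality 2. For $\rho\ge1$, let
$$
W=\operatorname{diag}(\rho^2,\rho^2,1,\rho^2,\rho,1)\begin{pmatrix}1&0&1&0\\0&1&0&0\\0&0&1&0\\1&0&0&1\\0&1&0&1\\0&0&0&1\end{pmatrix}.
$$
At $\rho=1$, the matrices $\Sigma[123,124]$, $\Sigma[456,124]$ and $\Sigma[1245,1245]$ have determinants $-1$, $1$ and $1$. By the row scaling, their smallest singular values are at least $c\rho^2$ for an absolute constant $c>0$. Fix $\rho>\max(1,2/c)$. If $F(V)\le\rho^2$, then $\|R\|\le2\rho<c\rho^2$, so the same three submatrices of $X$ are invertible.

For such $V$, the first two submatrices show that $V^{(1)}_{\rm act}$ and $V^{(2)}_{\rm act}$ are invertible. The second also shows that $V_{44}\ne0$, since otherwise only columns 1 and 2 would contribute to it. Hence $\det V[1234]=V_{44}\det V_{\rm act}^{(1)}\ne0$. The third shows that $\det V[1245]\ne0$. Thus
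$$
\chi(V)=\det X[1234,1245]=\det V[1234]\,\det V[1245]
$$
does not vanish on $\{F\le\rho^2\}$.

Reflect row 5 of $W$ in the hyperplane spanned by rows 1, 2 and 4, whose normal is $(1,0,-1,-1)$. The row becomes $\rho(\frac23,1,-\frac23,\frac13)$, and $\chi$ changes sign. Then rotate columns 2 and 3 so that the $(5,3)$ entry vanishes. Rows 4 and 6 are zero in both columns, so the resulting matrix $V_0$ lies in $\mathcal V$.

The matrix $V_0V_0^\top$ differs from $\Sigma$ only in the entries $(3,5)$ and $(5,6)$ and their transposes, each by $2\rho/3$. So $F(V_0)=4\rho^2/9$. The minimizers of $F$ on $\{\chi(V)\chi(W)\le0\}$ therefore have $\chi\neq0$ and $X\ne\Sigma$. They form an anchored trap.

### S3.3 Obstruction (C)

The column supports are $123,12,2,3$. Rows 1–2 form modality 1, row 3 is modality 2, and row 4 is modality 3. Write
$$
V=\begin{pmatrix}a&P&0\\ \tau&0&\pi\end{pmatrix},\qquad a\in\mathbb R^3,\quad P\in\mathbb R^{3\times2},\quad P_{12}=P_{22}=0 .
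$$
Let $w=(1,11,-13)^\top/\sqrt{21}$ and $b=(10,5,17)^\top/\sqrt{105}$. Then
$$
\Gamma:=ww^\top+bb^\top+\tfrac65e_3e_3^\top=\begin{pmatrix}1&1&1\\1&6&-6\\1&-6&12\end{pmatrix}.
$$
For $0<\eta<1$ and $L>0$, let $W$ be given by $a=w$, $P=[b,\sqrt{6/5}\,e_3]$, $\tau=L$ and $\pi=L\sqrt{\eta^{-2}-1}$. Then
$$
4F=\|PP^\top+aa^\top-\Gamma\|_{\rm F}^2+2\|\tau a-Lw\|^2+(\tau^2+\pi^2-L^2\eta^{-2})^2. \tag{S4}
$$

First consider the fit of $\Gamma$ by $P$ alone. There is always a unit vector $u=(\cos\phi,\sin\phi,0)^\top$ with $P^\top u=0$. Hence
$$
\|PP^\top-\Gamma\|_{\rm F}^2\ge2\|\Gamma u\|^2-(u^\top\Gamma u)^2=5+\big[130-(2\cos\phi+5\sin\phi)^2\big]\sin^2\phi\ge5+101\sin^2\phi .
$$
The value 5 is attained only when the first row of $P$ vanishes and $PP^\top$ agrees with $\Gamma$ on the last two coordinates. Up to column signs, this means
$$
P=P_0=\sqrt6\begin{pmatrix}0&0\\1&0\\-1&1\end{pmatrix},\qquad\text{and}\qquad w^\top(P_0P_0^\top-\Gamma)w=\tfrac17>0 .
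$$

Choose a closed ball $\mathcal B$ about $P_0$ that contains no other minimizer, and on which $w^\top(PP^\top-\Gamma)w>0$ and $P_{21}P_{31}\ne0$. For $P\in\mathcal B$, the function
$$
\psi(\theta,P)=\|PP^\top+\theta^2ww^\top-\Gamma\|_{\rm F}^2
$$
is at least 5 and is strictly increasing in $\theta\ge0$. Fix $\eta$ so small that all minimizers of $\psi(\eta,\cdot)$ on $\mathcal B$ are interior. Let $\psi_*$ be their value.

Minimize $F$ over the closed set where $P\in\mathcal B$ and $\|a-\eta w\|\le\eta\|w\|/2$. The choice $a=\eta w$, $\tau=L/\eta$, $\pi=0$ shows that the minimum of $4F$ is at most $\psi_*$. Let $L\to\infty$, and take any limit point $(P,a,\bar\tau,\bar\pi)$ of the rescaled minimizers $(P,a,\tau/L,\pi/L)$. By (S4),
$$
\bar\tau a=w,\qquad\bar\tau^2+\bar\pi^2=\eta^{-2}.
$$
So $a=\theta w$ with $\theta\ge\eta$, and $\psi(\theta,P)\le\psi_*$. By monotonicity, $\theta=\eta$ and $P$ is interior to $\mathcal B$. For large $L$, all minimizers are therefore interior and have positive loss. They form a trap.

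This trap is anchored. For $s=\{1\}$ and $s=\{2\}$, independence follows from $\tau P_{31}\ne0$ and $\tau P_{21}\ne0$, respectively. For every other proper $s$, only the global column is involved, and it is nonzero in every modality.

### S3.4 Adding columns

An extra column could provide an escape from a trap. The next lemma prevents this by occupying the column with a strong factor.

**Lemma S4.** Suppose that the target $WW^\top$ has an anchored trap. Add one column with any nonempty support $s$, and add one row to each modality in $s$. Let $\mathbf 1$ be the all-ones vector on the new rows. For large $L$, the loadings $W\oplus L\mathbf 1$ have an anchored trap.

*Proof.* Let $K$ be the given trap, with value $F_0$. Write a matrix of the enlarged pattern with old rows $Y_1$ and new rows $LY_2$. In the variable $Y=(Y_1;Y_2)$, the new loss $F_L$ satisfies
$$
4F_L(Y)=\|Y_1Y_1^\top-\Sigma\|_{\rm F}^2+2L^2\|Y_1Y_2^\top\|_{\rm F}^2+L^4\|Y_2Y_2^\top-\mathbf 1\mathbf 1^\top\|_{\rm F}^2 .
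$$
Let $K^+$ consist of the matrices $(V\oplus\mathbf 1)O$, where $V\in K$ and $O$ is an orthogonal transformation of the columns with support exactly $s$. This set is compact, its points are anchored, and $F_L=F_0$ on it. Let $\mathcal N$ be its closed $\delta$-neighborhood, with $\delta$ small and independent of $L$.

Let $Y$ be a limit point, as $L\to\infty$, of minimizers of $F_L$ on $\mathcal N$. Their values are at most $F_0$, so
$$
Y_2Y_2^\top=\mathbf 1\mathbf 1^\top,\qquad Y_1Y_2^\top=0,\qquad\tfrac14\|Y_1Y_1^\top-\Sigma\|_{\rm F}^2\le F_0 .
$$
We claim that $Y\in K^+$. After applying some $O$ as above, we may assume that $Y$ is within $\delta$ of $V\oplus\mathbf 1$ for some $V\in K$.

All rows of $Y_2$ equal one unit vector $f^\top$. There is one such row in each modality of $s$, so $f$ involves only columns whose support contains $s$. Read the equation $Y_1f=0$ on the rows outside $s$. Since $K$ is compact and anchored, for small $\delta$ this forces $f$ to vanish on the columns whose support strictly contains $s$.

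Thus $f$ involves only columns with support $s$, and it is within $\delta$ of the new coordinate vector. A rotation of these columns, within $\delta$ of the identity, takes $Y$ to the form $V'\oplus\mathbf 1$. Here $\|V'-V\|_{\rm F}=O(\delta)$ and $F(V')\le F_0$. For small $\delta$, the definition of a trap gives $V'\in K$. This proves the claim.

Consequently, for large $L$, all minimizers on $\mathcal N$ are interior and anchored, and their value is at least $F_0/2$. ∎

### S3.5 Completion of the proof

Suppose that some component is neither a chain nor bifactor. We first find a set $T$ of two or three modalities such that the traces $s\cap T$, each listed $r_s$ times, include (A), (B) or (C) after relabeling.

If two structures $s,t$ intersect and neither contains the other, choose one modality from each of $s\cap t$, $s\setminus t$ and $t\setminus s$. This gives (A).

Otherwise the component is a tree under inclusion, with a largest member $s_0$. It is not a chain, so it has two disjoint members. If $r_{s_0}\ge2$, or if two disjoint members lie in a common structure other than $s_0$, choose one modality from each of the two. This gives (B).

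In the remaining case, $r_{s_0}=1$ and $s_0$ has at least two maximal proper members. The component is not bifactor, so one of them, $s$, strictly contains a structure $s'$. Let $t$ be another of them. Choosing one modality from each of $s\setminus s'$, $s'$ and $t$ gives (C).

Start from the anchored trap of the obstruction on $T$. Use Lemma S4 to add, one at a time, all other columns with nonempty trace on $T$. In each obstruction, no modality has more rows than the number of columns it sees, and Lemma S4 preserves this. So modality $m$ now has at most $k_m\le d_m$ rows.

Next add all missing rows, including those of the modalities outside $T$, and all columns with empty trace. Set the new entries of $W$ to zero. If $N$ denotes the new rows of $V$, the new loss is at least the old loss plus $\frac14\|NN^\top\|_{\rm F}^2$, with equality at $N=0$. Hence the trap, padded with zeros, is a trap for the given hierarchy and dimensions.

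Finally, choose a compact neighborhood $\mathcal N$ of this trap and $\xi\in(0,F_0)$ such that
$$
F\ge F_0\text{ on }\mathcal N,\qquad F\ge F_0+3\xi\text{ on }\partial\mathcal N. \tag{S5}
$$
For all $W'\in\mathcal V$ near $W$, the loss with target $W'W'^\top$ differs from $F$ by less than $\xi$ on $\mathcal N$. Its minimizers on $\mathcal N$ are then interior and have positive value, so they form a trap. Admissible matrices are open and dense in $\mathcal V$, which completes the proof. ∎

## S4 Proof of Theorem 2

**Part 1.** By scaling, take $\sigma=1$. Given a second-order critical point $V$, restrict modality $m$ to $\operatorname{col}[V^{(m)},W^{(m)}]$ and compress $Z$ accordingly. The point remains second-order critical, $\operatorname{dist}(V,W)$ is unchanged, and $\|Z-\Sigma\|$ does not increase. We may therefore assume $d_m\le2k_m$, which leaves finitely many choices of dimensions.

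Suppose that no constants $c,C$ work. Then, in some fixed dimensions, there are sequences $W_i,Z_i$ and second-order critical points $V_i$ such that
$$
\varepsilon_i=\|Z_i-W_iW_i^\top\|\to0,\qquad\operatorname{dist}(V_i,W_i)>i\,\varepsilon_i .
$$
Rotate $V_i$ so that $D_i=V_i-W_i$ attains the distance. Then $D_i\perp W_iB$ for every block-diagonal skew-symmetric $B$.

Pairing the gradient with $V_i$ gives $\|V_iV_i^\top\|_{\rm F}^2=\langle Z_i,V_iV_i^\top\rangle$, so the $V_i$ are bounded. Pass to a subsequence along which $W_i\to W$, $V_i\to V$ and $D_i/\|D_i\|_{\rm F}\to D$. Then $W$ is admissible and $V$ is second-order critical for the target $WW^\top$. Theorem 1(1) gives $D_i\to0$.

Divide the equation $\mathcal P[(V_iV_i^\top-Z_i)V_i]=0$ by $\|D_i\|_{\rm F}$. Since $\varepsilon_i/\|D_i\|_{\rm F}\to0$, the limit is
$$
\mathcal P[(WD^\top+DW^\top)W]=0 .
$$
Pairing with $D$ shows that $WD^\top+DW^\top=0$. As $W$ has full column rank, $D=WB$ for a skew-symmetric $B$, which is block diagonal by Lemma S3. But $D$ is a unit vector orthogonal to every such $WB$, a contradiction.

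**Part 2.** Choose $\mathcal N$ and $\xi$ as in (S5), and let $\mathcal U=\{V\in\operatorname{int}\mathcal N:F(V)<F_0+\xi\}$. For $Z$ near $\Sigma$, we have $|F_Z-F|<\xi$ on $\mathcal N$. Hence $F_Z<F_0+2\xi$ on $\mathcal U$, while $F_Z>F_0+2\xi$ on $\partial\mathcal N$. So $F_Z$ has a local minimum inside $\mathcal N$, and no nonincreasing path from $\mathcal U$ leaves $\mathcal N$. The compact set $\mathcal N$ contains no zero of $F$, so $\operatorname{dist}(\cdot,W)$ has a positive lower bound on it. ∎
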